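# Exponentially Many Spurious Local Maxima at Large Fixed Rank for Random Binary Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank methods for binary quadratic programming restrict the semidefinite relaxation to matrices of rank at most $k$. We study the resulting nonconvex problem in $n$ variables for independent centered sub-Gaussian coefficients of equal variance, and for max-cut on $G(n,p)$ with $p$ fixed. For every sufficiently large fixed $k$, with probability tending to one, there are at least $\exp((1/24-o_k(1))n/k^2)$ local maxima that are not global. They are far apart modulo rotations and are surrounded by barriers that do not vanish as $n$ grows. The proof rests on an entropy inequality for couplings of two Gaussian vectors. For small ranks, including rank two, we prove only that the expected number of local maxima is exponential when the coefficients are Gaussian.

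## 1. Introduction

Once its linear term is absorbed into an extra variable, a binary quadratic program takes the form

$$\max\ b^TWb\quad\text{s.t.}\quad b\in\{-1,1\}^n, \tag{1}$$

with $W$ symmetric. Max-cut is the best known example. The semidefinite programming (SDP) relaxation [2] replaces $bb^T$ by a positive semidefinite matrix with unit diagonal. Large instances are commonly treated by bounding the rank of that matrix [3–5]. Mu and Zhang [1] used rank two and a feasible direction iteration. They pointed out that their relaxation is nonconvex, but reported that the iteration always reached its optimal set on their randomly generated graphs. This raises the question whether a relaxation of fixed rank has any spurious local maxima on a typical instance.

Earlier results leave this question open. For generic costs there are none when $k(k+1)/2>n$ [6], and specially constructed costs have them at smaller ranks [7]. Rank two suffices when a strong signal is planted in the data [8]. In general, every local maximum is within a relative error $O(1/k)$ of the SDP value [9]. On $G(n,1/2)$ the SDP optimum has polynomially growing rank [10], but this does not say whether the rank-$k$ problem has local maxima below its own optimum.

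For Gaussian $W$, the rank-$k$ problem is the vector spin glass. Nonrigorous calculations of the expected number of its metastable states go back to Bray and Moore [11]; see also [12]. Rigorous counts are available for binary variables [13–15] and on a single high-dimensional sphere [16]. We know of no earlier proof that a typical instance of the vector model has exponentially many local maxima.

In this paper we prove this for every sufficiently large fixed rank. Several tools are borrowed. The second moment method for critical points follows Subag [16], and its combination with concentration is due to Frieze [17]. Gaussian comparison was used for local convexity in [18]. The passage to graphs uses the Lindeberg principle [19], in the spirit of [13, 14].

The new ingredient is Proposition 4. The overlap of two rank-$k$ points is a $k\times k$ matrix, and the second moment contains terms of order $k$ that cancel down to order $k^{-2}$. Proposition 4 determines the sign of what remains, for all overlaps at once.

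## 2. The Rank-$k$ Relaxation for Binary Quadratic Programming

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm. A symmetric matrix is split into its positive and negative parts as $A=A_+-A_-$.

The rank-$k$ relaxation of (1) is

$$\max\ f(X)=\frac{\langle X,WX\rangle}{nk}\quad\text{s.t.}\quad |x_i|^2=k,\quad i=1,\dots,n, \tag{2}$$

where the $x_i$ are the rows of $X\in\mathbb R^{n\times k}$. Since $f$ is invariant under rotations, we use the distance

$$\rho(X,X')=\min_{O\in O(k)}|X-X'O|/\sqrt{nk}.$$

The KKT condition is $WX=\Lambda X$ with $\Lambda$ diagonal. The feasible direction iteration [1, 5] rescales the rows of $(W+cI)X$, where $W+cI\succ0$. A local maximum has $\Lambda_{ii}\ge W_{ii}$, so it is a fixed point of this iteration.

We consider two models, both with zero diagonal.

* **(A)** The variables $\sqrt n\,W_{ij}$, $i<j$, are independent and uniformly sub-Gaussian, with mean zero and variance one.
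* **(B)** $-\sqrt{np(1-p)}\,W$ is the adjacency matrix of $G(n,p)$, with $p\in(0,1)$ fixed.

In model (B), the relaxed cut value is half the number of edges plus $\frac14\sqrt{p(1-p)}\,n^{3/2}f(X)$.

For a standard Gaussian vector $z\in\mathbb R^k$, put

$$\lambda=|z|/\sqrt k,\quad x=z/\lambda,\quad m=\mathbb E\lambda,\quad \sigma^2=1-m^2,\quad y=(z-mx)/\sigma .$$

Then $\lambda$ and $x$ are independent, $(x,y)$ has identity covariance, and $\sigma^2\sim1/(2k)$. Also $(1-1/k)\mathbb E\lambda^{-1}=m$, and $\mathbb E\lambda^{-2}=k/(k-2)$, which is infinite for $k=2$. For $t>0$ define

$$g(t)=t+\Big(1-\frac1k\Big)\mathbb E\frac1{\lambda+t},\qquad \xi=g(t),\qquad d=m-\xi,$$

$$f_*=m+\xi,\qquad \Sigma=\frac{kd^2}4+k\int_0^t(g(\alpha)-\xi)\,d\alpha . \tag{3}$$

The function $g$ is strictly convex, with $g(0)=m$ and $g'(0+)<0$. For $t=\tau/k$, Taylor expansion gives $g'(t)=(2\tau-1)/k+O(k^{-2})$ and

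$$d=2m-f_*=\frac{\tau(1-\tau)}{k^2}+O(k^{-3}),\qquad \Sigma=\frac{\tau^2(3-4\tau)}{6k^2}+O(k^{-3}). \tag{4}$$

**Theorem 1.** *Let $\tau\in(1/2,3/4)$, fix $k\ge k_0(\tau)$, and put $t=\tau/k$. In each of the models (A) and (B), there are $\gamma,\delta>0$ with the following property. For every $\varepsilon>0$, with probability tending to one as $n\to\infty$, problem (2) has at least $e^{n(\Sigma-\varepsilon)}$ local maxima at mutual distance at least $\delta$. Each such maximum $X$ satisfies $|f(X)-f_*|\le\varepsilon$ and*

$$f(X')\le f(X)+\varepsilon-\gamma\rho(X,X')^2\qquad\text{whenever }\rho(X,X')\le\delta .$$

Apply the theorem with one value of $\tau$ near $1/2$ and another near $3/4$. By (4), this gives the following.

**Corollary 2.** *For every $\varepsilon>0$ and every sufficiently large fixed $k$, in models (A) and (B), with probability tending to one, problem (2) has at least $\exp((1/24-\varepsilon)n/k^2)$ inequivalent local maxima whose values are at least $(1/16-\varepsilon)/k^2$ below the optimum of (2).*

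For small ranks we obtain a weaker statement.

**Proposition 3.** *For every fixed $k\ge2$ and Gaussian coefficients, the expected number of inequivalent local maxima of (2) is at least $e^{c_kn}$ for large $n$, where $c_k>0$.*

## 3. The Entropy Inequality for Pairs of KKT Points

Throughout this section $t=\tau/k$, the rank $k$ is large, and the positive constants $c,C$ depend only on $\tau\in(1/2,3/4)$.

Let $\pi$ be the joint law of two standard Gaussian vectors $z,z'$, and define $\lambda',x',y'$ from $z'$ as above. Set $R=\mathbb E xx'^T$ and $M=I-R^TR$. We call $\pi$ *admissible* if $M\succ0$ and $\mathbb E xz'^T=\mathbb E zx'^T$. Define $u,\zeta,N,\zeta^\circ$ and $T$ by

$$u=M^{-1/2}(x'-R^Tx),\qquad \zeta=M^{-1/2}(z'-R^Tz),$$

$$N=\mathbb E x\zeta^T,\qquad \zeta^\circ=\zeta-N^Tx,\qquad \mathbb E u\zeta^T=mI+2T .$$

Let $\pi_0$ be the coupling under which $z$ and $\zeta$ are independent standard Gaussians, and write $\mathbb E_0$ for its expectation. Put

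$$K=\mathrm{KL}(\pi\,|\,\pi_0),\qquad D=K-\tfrac12|N|^2,\qquad \Phi(\pi)=|T|^2+d\operatorname{tr}T-D .$$

Thus $D$ is the mean relative entropy of the law of $\zeta^\circ$ given $z$ with respect to the standard Gaussian law. In particular, if $\mathbb E|\zeta^\circ|^2=kb$, then

$$D\ge\tfrac12\mathbb E\big|\mathbb E[\zeta^\circ\mid z]\big|^2\ge\tfrac12|\mathbb E y\zeta^T|^2,\qquad D\ge\tfrac k2(b-1-\log b). \tag{5}$$

**Proposition 4.** *If $k\ge k_0(\tau)$, then $\Phi(\pi)\le0$ for every admissible $\pi$.*

By rotating $z$ and $z'$ separately, we may assume that $R=\operatorname{diag}(r_j)$ with $r_j\ge0$. Write $M_j=1-r_j^2$. We have $\mathbb E uu^T=I$, $\mathbb E xu^T=0$, and

$$\zeta-mu=\sigma M^{-1/2}(y'-Ry),\qquad \zeta-\lambda'u=(\lambda'-\lambda)M^{-1/2}Rx. \tag{6}$$

Admissibility gives $\sigma\mathbb E xy'^T=\sigma\mathbb E yx'^T=NM^{1/2}$. Hence

$$N=\sigma\mathbb E yu^T,\qquad 2T=-M^{-1/2}RN-N^TRM^{-1/2}. \tag{7}$$

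For symmetric $A$, let $\hat A=M^{-1/2}AM^{1/2}$ and $\mathcal LA=(\hat A+\hat A^T)/2$. The map $\mathcal L$ is self-adjoint. Its inverse multiplies the entries of a matrix by $2\sqrt{M_iM_j}/(M_i+M_j)$, and these numbers form a positive semidefinite matrix with unit diagonal. So $\mathcal L^{-1}$ preserves positivity and trace and does not increase $|\cdot|$.

**Lemma 5.** *Suppose that $\Phi>0$, and put $s=\operatorname{tr}T_+$. Then*

$$0<s\le C,\qquad \|T_+\|\le C/k,\qquad \operatorname{tr}T_-\le Cs,\qquad |\mathcal L^{-1}T|^2\le Cs/k .$$

*Proof.* Since $|mI+2T|^2\le kb$, the hypothesis gives $D<|T+dI/2|^2\le k(\sqrt b+1)^2/4$. By (5), $b\le C$.

Choose a symmetric $A\preceq I/8$ minimizing $|T-\mathcal LA|$, and let $\Omega=T-\mathcal LA$. Optimality gives $\mathcal L\Omega\succeq0$ and $\langle\mathcal L\Omega,I/8-A\rangle=0$. Therefore

$$\Omega\succeq0,\qquad \langle\Omega,\mathcal LA\rangle=\tfrac18\operatorname{tr}\Omega,\qquad \Omega=0\ \text{ if }A\prec I/8. \tag{8}$$

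Let $a_j$ be the eigenvalues of $A$, and put $a_*=\|A_+\|$ and $\vartheta=\mathbb P(\lambda\le2a_*)$. The Chernoff bound gives $\vartheta\le(4ea_*^2)^{k/2}$.

Given $z$, change variables from $\zeta^\circ$ to $\zeta_A=\zeta^\circ-\hat Au$. In terms of $z'$, this is the map $z'\mapsto(\lambda'I-A)x'$. It is injective on $\{\lambda'>2a_*\}$, because $|(\lambda' I-A)^{-1}w|$ is strictly decreasing in $\lambda'$ there for $w\ne0$. Its Jacobian is

$$J=\det(I-A/\lambda')\cdot x'^T(I-A/\lambda')^{-1}x'/k .$$

In an eigenbasis of $A$, Jensen's inequality gives $\log J\ge\sum_j(1-x_j'^2/k)\log(1-a_j/\lambda')$.

Let $\Gamma=\mathbb E\zeta_A\zeta_A^T$ and $\Gamma_1=I+(\Gamma-I)_+$. Write $\varphi_B$ for the centered Gaussian density with covariance $B$. Given $z$, the function

$$h=(1-\vartheta)\,\varphi_{\Gamma_1}(\zeta_A)\,J\,1_{\lambda'>2a_*}+\vartheta\,\varphi_{I/\vartheta}(\zeta^\circ)\,1_{\lambda'\le2a_*}$$

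has integral at most one in $\zeta^\circ$. The second term is omitted if $\vartheta=0$. So $D\ge\mathbb E\log(h/\varphi_I(\zeta^\circ))$. Using $\mathbb E|\zeta^\circ|^2=\operatorname{tr}\Gamma+2\langle\hat A,mI+2T\rangle-|\hat A|^2$ and $b\le C$, we obtain

$$\begin{aligned}D\ge{}&\langle\hat A,mI+2T\rangle-\tfrac12|\hat A|^2+\mathbb E[\log J;\lambda'>2a_*]\\&+\tfrac12\big(\operatorname{tr}\Gamma_1-k-\log\det\Gamma_1\big)-Ck\sqrt\vartheta .\end{aligned} \tag{9}$$

Now $\Gamma\succeq BB^T$, where $B=\mathbb E\zeta_Au^T=mI+2T-\hat A$. The singular values of $B$ dominate the eigenvalues of its symmetric part. Also $w-1-\log w\ge(\sqrt w-1)^2$. So the first term on the second line of (9) is at least

$$Q=\tfrac12|Y_+|^2,\qquad\text{where }Y=\mathcal LA+2\Omega-(1-m)I .$$

Since $|\hat A|^2=2|\mathcal LA|^2-|A|^2$, inequality (9) becomes

$$\Phi\le-Q+|\Omega|^2+d\operatorname{tr}\Omega+\sum_jv(a_j)+e^{-ck}a_*, \tag{10}$$

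where

$$v(a)=-(1-1/k)\,\mathbb E[\log(1-a/\lambda);\lambda>2a_*]-\xi a-a^2/2 .$$

For every $B'\succeq0$ we have $Q\ge\langle Y,B'\rangle-|B'|^2/2$. Take $B'=2\Omega$, and then $B'=\mathcal L^{-1}\big((A-(1-m)I)_+\big)$. By (8), these choices give

$$Q\ge2\big(|\Omega|^2+d\operatorname{tr}\Omega\big),\qquad Q\ge\tfrac12\sum_j\big(a_j-(1-m)\big)_+^2. \tag{11}$$

It remains to estimate $v$. For $0\le a\le a_*$, expansion of the logarithm gives

$$v(a)\le da+\frac{a^2}{2(k-2)}+\frac34a^3 .$$

For a large constant $C_1$, the quantity $v(a)+e^{-ck}a$ is therefore at most $(a-(1-m))^2/8$ when $a\ge C_1/k$, and at most $Ca/k^2$ otherwise.

For $\alpha\ge0$, use $\log(1+w)\ge w-w^2/2+w^3/(3+3w)$, and apply Jensen's inequality in $\lambda$ to the cubic term. This gives

$$v(-\alpha)\le-(d-e^{-ck})\alpha+\frac{\alpha^2}{2(k-2)}-\frac{(1-1/k)\alpha^3}{3(1+\alpha)}\le-c\Big(\frac\alpha{k^2}+\frac{\alpha^2}k\Big).$$

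For $\alpha$ below a small constant, the last step follows from $d\alpha+\alpha^3/3\ge2\alpha^2\sqrt{d/3}$ and $\tau(1-\tau)>3/16$. For larger $\alpha$, the third term dominates.

Combining these estimates with (10) and (11), we find

$$0<\Phi\le-\frac Q4+\frac C{k^2}\sum_j\min\big\{(a_j)_+,\tfrac1k\big\}-\frac c{k^2}\big(\operatorname{tr}A_-+k|A_-|^2\big).$$

So $Q\le C/k^2$, and (11) gives $a_*\le C/k$. By (8), $\Omega=0$. Thus $T=\mathcal LA$, and the definition of $Q$ gives $\|T_+\|\le C/k$.

The same display shows that $\operatorname{tr}A_+>0$ and $\operatorname{tr}A_-+k|A_-|^2\le C\operatorname{tr}A_+$. Finally, $A\preceq\mathcal L^{-1}(T_+)$ gives $\operatorname{tr}A_+\le s$. Since $\operatorname{tr}T=\operatorname{tr}A$, all the assertions follow. □

**Lemma 6.** *If $\Phi>0$, then $D\le Cs\log k/k$ and $K\le C\log k/k$.*

*Proof.* By Lemma 5, $D<|T|^2+d\operatorname{tr}T\le C$. By (5),

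$$\mathbb E|u-\zeta^\circ|^2=2k(1-m)-4\operatorname{tr}T+k(b-1)\le C(1+\sqrt{kD}).$$

By (5) and (7), $|N|^2\le2\sigma^2(2D+\mathbb E|u-\zeta^\circ|^2)$. Hence

$$K\le C(D+1/k)\le C. \tag{12}$$

We claim that $\max_iM_i\le k^3M_j$ for every $j$. By (6),

$$(|z'|^2-|z|^2)\,z_jr_j/\sqrt{M_j}=k\lambda(\lambda+\lambda')(\zeta_j-\lambda'u_j).$$

Since (12) implies $\mathbb E\zeta_j^2\le C$, the right side is at most $Ck$ in absolute value with $\pi$-probability at least $1/2$.

Under $\pi_0$, the quadratic polynomial $|z'|^2-|z|^2$ has variance $4\operatorname{tr}M$. The Carbery–Wright inequality [20] says that a Gaussian quadratic polynomial of $L^2$ norm one lies in $[-\varepsilon,\varepsilon]$ with probability at most $C\sqrt\varepsilon$. If the claim failed at $j$, then $r_j\ge1/2$, and the event above would have $\pi_0$-probability at most $Ck^{-1/8}$. This would force $K\ge c\log k$, contrary to (12).

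We can therefore divide the indices into $O(\log k)$ blocks, within each of which the $M_j$ differ by at most a factor of two. On the diagonal blocks, the entries of $T$ are at most twice those of $\mathcal L^{-1}T$ in absolute value. The Frobenius norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Applying this to $T_-=T_+-T$ gives

$$|T_-|^2\le C\log k\,\big(|T_+|^2+|\mathcal L^{-1}T|^2\big)\le Cs\log k/k .$$

This bounds $D$, and (12) then bounds $K$. □

The next lemma shows that the Gaussian coupling pushes $T$ in the negative direction. Put

$$\omega^2=\sum_jr_j^2/M_j,\qquad S=\omega^2\operatorname{tr}M/k^2,\qquad N_0=\sigma\mathbb E_0yu^T .$$

Chebyshev's sum inequality gives $S\ge|R|^2/k$.

**Lemma 7.** *We have $|N_0|\le\sigma^2\omega$. If $cI\preceq G\preceq I$, then for some $c'>0$,*

$$\mathbb E_0\,u^TG(\zeta-mu)=-2\langle RM^{-1/2}G,N_0\rangle\le-c'S .$$

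*Proof.* Expand the coordinate $x_j$ in orthonormal Hermite polynomials of $z$, with coefficients $c_\alpha$. Only indices with $\alpha_j$ odd occur, $\sum c_\alpha^2=1$, and $c_{e_j}=m$. For $i\ne j$, the identity $\mathbb E|z|^3=(k+1)\mathbb E|z|$ gives $c_{e_j+2e_i}=-m/(\sqrt2(k+2))$. Hence

$$\kappa_j:=r_j-\mathbb E_0x_jx_j'=\sum_\alpha c_\alpha^2(r_j-r^\alpha)$$

satisfies

$$\frac{m^2r_j(\operatorname{tr}M-M_j)}{2(k+2)^2}\le\kappa_j\le\sigma^2r_j .$$

Sign symmetry gives $\sigma\mathbb E_0yx'^T=\sigma\mathbb E_0xy'^T=m\operatorname{diag}(\kappa_j)$. So $N_0=m\operatorname{diag}(\kappa_j/\sqrt{M_j})$, and the equality follows from (6). The inequality follows from

$$\sum_jr_j\kappa_j/M_j\ge c\,(S-|R|^2/k^2)\ge cS/2.\qquad\square$$

*Proof of Proposition 4.* Suppose that $\Phi>0$. Let $G$ equal $I$ on the positive eigenspace of $T$, and a small constant times $I$ on its orthogonal complement. By Lemma 5, we can arrange that $\langle G,T\rangle\ge s/2$.

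We first show that $S$ is small. Let

$$F=u^TG(\zeta-mu)-(\lambda'-m)\operatorname{tr}G .$$

Then $\mathbb EF=2\langle G,T\rangle>0$, $\mathbb E_0F\le-cS$, and $F\le|\zeta|^2+k$. With $w=M^{-1/2}Rx$ and $\beta=(\lambda'-\lambda)w$, identity (6) gives

$$u=(\zeta-\beta)/\lambda',\qquad F=(\lambda'-m)(u^TGu-\operatorname{tr}G)+u^TG\beta .$$

Under $\pi_0$, the vectors $w$ and $\zeta$ are independent. For $2\le q\le\sqrt k$, the usual Gaussian moment bounds give the following estimates in $L^q(\pi_0)$:

$$\|\lambda^{\pm1}\|_q\le C,\qquad \|\lambda'-m\|_q+\|\lambda'^{-2}-1\|_q\le Cq/\sqrt k,\qquad \|\lambda'-\lambda\|_q\le Cq\sqrt{\operatorname{tr}M}/k,$$

$$\|\zeta^TG\zeta-\operatorname{tr}G\|_q\le Cq\sqrt k,\qquad \||w|\|_q+\|\zeta^TGw\|_q\le Cq\omega .$$

The third uses $\lambda'-\lambda=(|z'|^2-|z|^2)/(k(\lambda+\lambda'))$. By Hölder's inequality, $\|F\|_q\le Cq^5(1+S)$ for $2\le q\le k^{1/6}$.

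Take $\theta=k^{-9/10}/(1+S)$. Then $\pi_0(\theta F>1)\le\exp(-k^{1/6})$ and $\mathbb E_0e^{2\theta F}\le\exp(Ck^{1/10})$. On $\{\theta F\le1\}$ use $e^a\le1+a+a^2$, and on the complement use Cauchy–Schwarz. The variational formula for relative entropy gives

$$0<\theta\,\mathbb EF\le K+\log\mathbb E_0e^{\theta F}\le\frac{C\log k}k-\frac{c\,k^{-9/10}S}{1+S}+Ck^{-9/5}.$$

Thus $S\le k^{-1/20}$. It follows that $\operatorname{tr}M\ge k/2$, that $\omega^2\le2kS$, and that $\|M^{-1}\|\le1+\omega^2\le3k^{19/20}$.

Next, (6) and (7) give

$$m(N-N_0)=\sigma\mathbb E y\zeta^T-\sigma^2(\mathbb E yy'^T-\mathbb E_0yy'^T)M^{-1/2}.$$

For any function $\psi$, Cauchy–Schwarz and the bound of squared Hellinger distance by relative entropy give

$$(\mathbb E\psi-\mathbb E_0\psi)^2\le2K(\mathbb E\psi^2+\mathbb E_0\psi^2).$$

If $\psi=y^TBy'$ with $|B|=1$, both second moments are at most $(\mathbb E|y|^4\,\mathbb E|By'|^4)^{1/2}\le Ck$. Together with (5), this gives

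$$|N-N_0|^2\le Ck^{-1/20}K .$$

Since $K=D+|N|^2/2$ and $|N_0|^2\le CS/k$, Lemma 6 now yields $K\le C(s\log k+S)/k$. By (7) and Lemma 7,

$$\frac s2\le\langle G,T\rangle\le-cS+\omega|N-N_0|\le-cS+Ck^{-1/40}\sqrt{\log k}\,(s+S).$$

For large $k$ this contradicts $s>0$. □

## 4. The Local Maxima for Gaussian Coefficients

In this section $k\ge2$ and $t$ are fixed, with $g'(t)>0$, and constants may depend on them. The entries of $W$ are Gaussian. We add independent diagonal entries of variance $2/n$, which makes the law of $W$ orthogonally invariant and adds only the constant $\operatorname{tr}W/n$ to $f$.

For $Z\in\mathbb R^{n\times k}$ with rows $z_i=\lambda_ix_i$, let $X$ have rows $x_i$, and set

$$\Lambda=\operatorname{diag}(\lambda_i+\xi),\qquad H=\Lambda X=Z+\xi X .$$

Let $\Pi$ project onto the orthogonal complement of the columns of $X$. Since $X^TH$ is symmetric, there is a unique symmetric matrix $W^Z$ with $W^ZX=H$ and $\Pi W^Z\Pi=\Pi W\Pi$. Write $f^Z$ for its objective. Let $\mathcal H$ be the quadratic form of $\Lambda-W^Z$ on the *horizontal space*, which consists of the matrices $\Delta$ with $x_i\cdot\Delta_i=0$ for all $i$ and with $X^T\Delta$ symmetric.

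**Lemma 8.** *Let $Z$ be standard Gaussian and independent of $W$. There are $\gamma,\delta>0$ such that, with probability tending to one, $\|W^Z\|\le C$ and*

$$f^Z(X)-f^Z(X')\ge\gamma\rho(X,X')^2\qquad\text{whenever }\rho(X,X')\le\delta, \tag{13}$$

$$\frac1n\log\det\mathcal H\ge(k-1)\mathbb E\log(\lambda+t)+\frac k2(\xi-t)^2-o(1). \tag{14}$$

*Proof.* The norm bound follows from $X^TX/n\to I$, $|H|^2\le Cn$ and $\|W\|\le C$.

Rotate $X'$ to attain the distance, so that $X^TX'$ is symmetric. Write $\Delta=X'-X=XB+U$ with $U=\Pi X'$. The matrix $B$ is symmetric up to $o(|B|)$. Since $(\Lambda-W^Z)X=0$,

$$nk\,\big(f^Z(X)-f^Z(X')\big)=\langle U,(\Lambda-W)U\rangle. \tag{15}$$

The set $J=\{i:|\Delta_i|^2>\delta k\}$ has at most $\delta n$ elements. Because $x_i\cdot\Delta_i=-|\Delta_i|^2/2$,

$$\sum_{i\notin J}(x_i\cdot U_i+x_i^TBx_i)^2\le C\delta|\Delta|^2. \tag{16}$$

For small $\delta$, the law of large numbers gives $\sum_{i\notin J}(x_i^TBx_i)^2\ge cn|B|^2$. So $\sqrt n|B|+|\Delta|\le C|U|$. Let $\mathcal U$ be the set of all matrices $U/|U|$ obtained in this way. It depends only on $Z$.

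Choose $t'\in(0,t)$ with $g(t')<\xi$, and put $h_i=\min(\lambda_i,L)+t'$. For a large constant $L$, the number $\chi'=(1-1/k)\mathbb E h_1^{-1}$ is less than $\xi-t'$. Write $\Theta_U=(U^TU)^{1/2}$. The Araki–Yamagami inequality [21],

$$|(AA^T)^{1/2}-(A'A'^T)^{1/2}|\le\sqrt2\,|A-A'|,$$

gives $|UU^T-U'U'^T|\le\sqrt2\,|U\Theta_U-U'\Theta_{U'}|$. By the Sudakov–Fernique inequality, conditionally on $Z$,

$$\mathbb E\sup_{\mathcal U}\Big(\langle U,WU\rangle-\sum_ih_i|U_i|^2\Big)\le\mathbb E\sup_{\mathcal U}\sum_i\Big(\frac2{\sqrt n}U_i\cdot\Theta_Uw_i-h_i|U_i|^2\Big),$$

where the $w_i$ are independent standard Gaussian vectors.

Let $P_i$ project onto $x_i^\perp$. The parts $P_iU_i$ contribute at most $n^{-1}\sum_i|P_i\Theta_Uw_i|^2/h_i=\chi'+o(1)$, uniformly in $\Theta_U$. In the radial parts, replace $x_i\cdot U_i$ by $-x_i^TBx_i$. The result is $o(1)$ uniformly, by the law of large numbers. By (16), $|J|\le\delta n$ and Hölder's inequality, the replacement costs at most $C\delta^{1/4}$. For small $\delta$, Gaussian concentration now shows that the right side of (15) is at least $c|U|^2$. This proves (13), and letting $X'\to X$ gives $\mathcal H\succeq\gamma I$.

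For (14), note that up to bounded changes of rank and dimension, $\mathcal H$ is the block matrix $\big((\Lambda-W)_{ij}P_iP_j\big)$ on $\bigoplus_ix_i^\perp$. Add $aI$ to this matrix, with $a$ large, and let $\chi_n\in\mathbb R^{k\times k}$ be the average diagonal block of the inverse. By the Schur complement formula, the $i$th block is $(\lambda_i+\xi+a-P_i\chi_nP_i)^{-1}P_i+o(1)$ in probability. The averaged equation is a contraction for large $a$, and its limit is rotation invariant. Hence $\chi_n\to\chi(a)I$, where

$$\chi(a)=(1-1/k)\,\mathbb E\big(\lambda+\xi+a-\chi(a)\big)^{-1}.$$

Equivalently, $\chi(a)=\xi+a-t_a$, where $t_a\ge t$ solves $g(t_a)=\xi+a$. This identifies the limiting spectral law of $\mathcal H$. That law is supported in $[\gamma,\infty)$, so the formula extends analytically to all $a\ge0$.

The function $(k-1)\mathbb E\log(\lambda+t_a)+k\chi(a)^2/2$ has derivative $k\chi(a)$ and equals $(k-1)\log a+o(1)$ at infinity. It is therefore $k-1$ times the integral of $\log(\cdot+a)$ against the limiting law. Taking $a=0$ and using $\mathcal H\succeq\gamma I$ gives (14). □

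Call $(Z,W)$ *good* if the conclusions of Lemma 8 hold. Given $Z$, this event depends only on $\Pi W\Pi$, so it is independent of $WX$. Call $X$ *balanced* if the mean of its rows has length at most $n^{-1/3}$.

Fix a set of *typical* $Z$, of Gaussian measure $1-o(1)$, on which $X$ is balanced and the following hold uniformly:

* the empirical law of the rows tends to the Gaussian law in quadratic Wasserstein distance;
* the average of $\log\lambda_i$ tends to $\mathbb E\log\lambda$;
* $(Z,W)$ is good with probability tending to one.

With $\eta=n^{-10}$, let

$$\mathcal Z(W)=\{Z\text{ typical}:\ (Z,W)\text{ is good},\ |WX-H|\le\eta\},$$

and let $V(W)$ be the Gaussian measure of this set. Let $\nu(W)$ be the largest number of its elements whose points $X$ are at mutual distance greater than $\delta$.

**Lemma 9.** *There is a deterministic $v_n$ with $\mathbb EV=v_ne^{n\Sigma+o(n)}$ such that, for each $Z\in\mathcal Z(W)$, the set $\{Z'\in\mathcal Z(W):\rho(X,X')\le\delta\}$ has Gaussian measure at most $v_n$. In particular, $V\le v_n\nu$.*

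*Proof.* Suppose that $U^TU=nM$ with $cI\preceq M\preceq CI$. Then $WU$ is Gaussian on the subspace $\{Y:U^TY\text{ symmetric}\}$, with density

$$e^{O(\log n)}(2\pi)^{-nk/2}(\det M)^{-n/2}\exp\Big(-\frac{|YM^{-1/2}|^2}2+\frac{|M^{-1/2}U^TYM^{-1/2}|^2}{4n}\Big). \tag{17}$$

Let $b_n$ be the volume of a ball of radius $\eta$ in $\mathbb R^{nk}$. A bounded change of dimension alters it by a polynomial factor. For typical $Z$, (17) gives

$$\mathbb P(|WX-H|\le\eta)=b_n(2\pi e)^{-nk/2}\exp\big(nk(d^2/4-\xi^2/2)+o(n)\big), \tag{18}$$

and the same formula holds for $\mathbb EV$.

For $Z\in\mathcal Z(W)$ we have $\|W-W^Z\|\le C\eta/\sqrt n$. If $Z'$ is as in the statement, adding (13) for $Z$ and for $Z'$ shows that $|X'-X|\le C\eta$ after a rotation. Then $|\Lambda'-\Lambda|\le C\sqrt n\,\eta$. Parametrize $X'$ by a rotation and a horizontal vector $\Delta$; the Jacobian is at most polynomial in $n$. We have

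$$WX'-H'=(WX-H)-(\Lambda-W^Z)\Delta-(\Lambda'-\Lambda)X+O(n\eta^2).$$

In horizontal and radial coordinates, the linear part is block triangular with absolute determinant $\det\mathcal H$. So the possible $(X',\sqrt k\,\lambda')$ fill a volume at most $e^{o(n)}b_n/\det\mathcal H$.

In these coordinates, the Gaussian density at a typical $Z'$ is $(2\pi e)^{-nk/2}\exp(n(k-1)\mathbb E\log\lambda+o(n))$. Combining this with (14), (18) and (3) proves the lemma. □

*Proof of Proposition 3.* By (13), each $Z\in\mathcal Z(W)$ has a local maximum of $f$ at distance $o(1)$ from $X$. Lemma 9 gives $\mathbb E\nu\ge e^{n\Sigma-o(n)}$. By (3), $\Sigma>0$ at the minimizer of $g$, and hence also for slightly larger $t$, where $g'(t)>0$. □

**Lemma 10.** *For $k$ and $t$ as in Theorem 1, $\mathbb EV^2\le e^{o(n)}(\mathbb EV)^2$.*

*Proof.* Pairs with $\rho(X,X')\le\delta$ contribute at most $v_n\mathbb EV\le(\mathbb EV)^2$, since $\Sigma>0$.

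For the other typical pairs, write $X'=XR+U$, where $U=\Pi X'$ and $U^TU=nM$. Then $\|M\|\ge c\delta^2$. Both points can lie in $\mathcal Z(W)$ only if $X^TZ'-Z^TX'=o(1)$. Given $WX$, the condition on $Z'$ confines $\Pi WU$ to a ball of radius $\eta$ centered within $O(\eta)$ of $\Pi(H'-HR)$. Fix a small $\varepsilon_0>0$.

*Case 1: $M\succeq\varepsilon_0I$.* Apply (17) to $\Pi WU$ and compare with (18). The probability that both points lie in $\mathcal Z(W)$ is at most $(\mathbb EV)^2e^{n\Psi+o(n)}$, where

$$\Psi=-\tfrac12\log\det M-\tfrac12\big(\mathbb E|\zeta^\circ|^2-k\big)+|T|^2+d\operatorname{tr}T$$

is evaluated at the empirical law of the pairs $(z_i,z_i')$.

These empirical laws are precompact in quadratic Wasserstein distance. Their limits are admissible, and $\Psi$ is continuous along convergent sequences. By Sanov's theorem, the integral of $e^{n\Psi}$ over these pairs grows at rate at most $\sup_\pi(\Psi(\pi)-\mathcal I(\pi))$, where $\mathcal I$ is the mutual information. Since

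$$K=\mathcal I+\tfrac12\log\det M+\tfrac12\big(\mathbb E|\zeta|^2-k\big),$$

we have $\Psi-\mathcal I=\Phi$. By Proposition 4, the rate is at most zero.

*Case 2: $M$ has an eigenvalue below $\varepsilon_0$.* Constants in this case do not depend on $\varepsilon_0$. Put $\tilde M=M+\eta^2I/n$. The part of $WU$ orthogonal to $X$ and $U$ consists, in an orthonormal basis, of at least $n-2k$ independent Gaussian rows with covariance $M$. So the joint probability is at most $(\mathbb EV)^2e^{Cn}(\det\tilde M)^{-n/2}$.

If both points lie in $\mathcal Z(W)$, then $\|W\|\le C$ and $Z'-ZR=(W-\xi I)U+O(\eta)$. Hence

$$|(X'-XR)\tilde M^{-1/2}|^2+|(Z'-ZR)\tilde M^{-1/2}|^2\le Cn. \tag{19}$$

We bound the Gaussian measure of the $Z'$ satisfying (19). Since $\tilde M\succeq n^{-21}I$, it suffices to consider $(R,\tilde M)$ in a grid of polynomial size. Diagonalize $\tilde M$, with eigenvalues $\mu_1\le\dots\le\mu_k$. For typical $Z'$, at least half of the rows satisfy $|x_1'|\ge c$ and $\lambda'\le C$, where subscripts now denote coordinates. Call these rows marked. There are at most $2^n$ possible marked sets.

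Apply the exponential Markov inequality to (19), keeping only the coordinate $x_1'$ and the coordinates $z_1',\dots,z_{k-1}'$ of each row. Every row contributes a factor at most $C\prod_{j<k}\sqrt{\mu_j}\le C(\det\tilde M)^{1/2}$.

A marked row contributes a further factor $C\mu_1^{1/4}$. Indeed, fix $z_1',\dots,z_{k-1}'$. Since $|z'|^2=kz_1'^2/x_1'^2$, confining $x_1'$ to an interval of length $\sqrt{\mu_1}$ confines $z_k'^2$ to an interval of length $C\sqrt{\mu_1}$.

The total contribution of this case is therefore at most $(\mathbb EV)^2(C\varepsilon_0^{1/8})^n$. This is negligible when $\varepsilon_0$ is small. □

Call $X$ an *$\varepsilon$-center of radius $\delta$* if

$$f(X)\ge f_*-\varepsilon,\qquad f(X')\le f_*+\varepsilon-\gamma\rho(X,X')^2\quad\text{whenever }\rho(X,X')\le\delta. \tag{20}$$

**Lemma 11.** *Let $k$ and $t$ be as in Theorem 1, and let $W$ be Gaussian. For every $\varepsilon>0$, with probability tending to one, there are $e^{n(\Sigma-\varepsilon)}$ balanced $\varepsilon$-centers of radius $\delta$ at mutual distance at least $\delta$.*

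*Proof.* By Lemmas 9 and 10 and the Paley–Zygmund inequality, $\nu\ge e^{n\Sigma-o(n)}$ on an event of probability $e^{-o(n)}$. For $Z\in\mathcal Z(W)$ we have $f^Z(X)=f_*+o(1)$, so $X$ is an $o(1)$-center by (13).

The entries of $W$ have variance $O(1/n)$. By Gaussian concentration, with probability tending to one, $W$ lies within Frobenius distance $\varepsilon/2$ of that event. Such a perturbation changes $f$ by at most $\varepsilon/2$ everywhere. □

## 5. Results for General Coefficients and Random Graphs

### 5.1. General Coefficients

**Lemma 12.** *Lemma 11 holds in model (A), with $\delta/8$ in place of $\delta$.*

*Proof.* Fix a small $\varepsilon$. With probability tending to one $\|W\|\le C$, and then $f$ is $C$-Lipschitz for $\rho$. Choose an $\varepsilon$-net $\mathcal N$ of the feasible set, of size $e^{O(n)}$, containing an $\varepsilon$-net $\mathcal N_0$ of the balanced points that consists of balanced points.

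For $X\in\mathcal N_0$, consider the numbers

$$f_*-f(X)\qquad\text{and}\qquad f(X')-f_*+\gamma\rho(X,X')^2\quad\big(X'\in\mathcal N,\ \rho(X,X')\le\delta/2\big).$$

Let $\ell(X)=(\beta n)^{-1}\log\sum e^{\beta n(\cdot)}$, with the sum taken over these numbers. For a large constant $\beta$, it exceeds their maximum by at most $\varepsilon$. Put $w(X)=e^{-\beta n\ell(X)}$ and

$$F(W)=\log\sum_{X\in\mathcal N_0}\frac{w(X)}{\sum_{X'\in\mathcal N_0:\,\rho(X,X')\le\delta/4}w(X')}\cdot\frac1{1+e^{\beta n(\ell(X)-\sqrt\varepsilon)}}.$$

First let $W$ be Gaussian, and take a center given by Lemma 11. Let $\mathcal K$ consist of the points of $\mathcal N_0$ within distance $\delta$ of it at which $\ell\le\sqrt\varepsilon$. By (20), these points lie within $C\varepsilon^{1/4}$ of the center, and one of them has $\ell\le C\varepsilon$. For large $\beta$, the other points of $\mathcal N_0$ in that ball have total weight at most $w(\mathcal K)$. So $\mathcal K$ contributes at least $1/4$ to the sum. Distinct centers give disjoint sets $\mathcal K$, and hence $F\ge n(\Sigma-\varepsilon)-2$.

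The function $F$ is built from affine functions of $W$ with bounded coefficients, by a bounded number of layers of addition, subtraction and log-sum-exp. Its first three derivatives in any single entry are therefore bounded independently of $n$. Let $\psi$ be a smooth cutoff function, and replace the Gaussian entries one at a time by those of model (A). By Taylor's formula, $\mathbb E\psi(F/n)$ changes in total by $O(n^2\cdot n^{-3/2}\cdot n^{-1})=o(1)$. So in model (A), $F\ge n(\Sigma-2\varepsilon)$ with probability tending to one.

The terms with $\ell>2\sqrt\varepsilon$ contribute at most one in total. Take a maximal $\delta/8$-separated subset of the remaining points. The points within $\delta/8$ of any one of its members contribute at most one. So the subset has at least $e^F-1$ members, and each is a $C\sqrt\varepsilon$-center of radius $\delta/8$. Since $\varepsilon$ was arbitrarily small, the lemma follows. □

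### 5.2. The Max-Cut Problem

In model (B), the centered matrix $W^\circ=W-\mathbb EW$ belongs to model (A). If $f^\circ$ is its objective and $\bar x$ is the mean of the rows of $X$, then

$$f(X)=f^\circ(X)-\sqrt{\frac p{1-p}}\,\Big(\frac{\sqrt n\,|\bar x|^2}k-\frac1{\sqrt n}\Big).$$

Thus $f\le f^\circ+o(1)$ everywhere, and $f=f^\circ+o(1)$ at balanced points. Every balanced $\varepsilon$-center of $f^\circ$ is therefore a $2\varepsilon$-center of $f$, and Lemma 12 holds in model (B) as well.

*Proof of Theorem 1.* In either model, maximize $f$ over the closed ball around each $\varepsilon$-center. By (20), a maximizer $X$ lies within $\sqrt{2\varepsilon/\gamma}$ of the center. For small $\varepsilon$ it is an interior point, and so it is a local maximum with $|f(X)-f_*|\le\varepsilon$.

By (20) and the triangle inequality, $f(X')\le f(X)+4\varepsilon-\gamma\rho(X,X')^2/2$ on the ball of half the radius around $X$. The maximizers keep at least half the separation of the centers. Renaming $\varepsilon$, $\gamma$ and $\delta$ completes the proof. □

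## 6. Conclusion

Raising the rank to a large constant does not make the relaxation of a random binary quadratic program benign. In models (A) and (B), exponentially many fixed points of the feasible direction iteration are local maxima that are not global, and every continuous path leading far from one of them must first lower $f$ by a fixed amount. The exponent and the optimality gap that we obtain are both of order $k^{-2}$, so these points may be hard to see in experiments of moderate size.

Our count is a lower bound, and we do not determine which local maximum is reached from a random starting point. The threshold $k_0$ is not explicit. At rank two, the case tested in [1], we prove exponential growth only in expectation. For a parameter $t$ with $g'(t)>0$ and $\Sigma>0$, the only step in the proof of Theorem 1 that needs a large rank is the inequality $\Phi\le0$.
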